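# LABEL TRANSFER AFTER STRUCTURAL POISONING: A SHORT PROOF OF THE CONNECTED TRAINING GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An observed label can determine a target that a trained network still misclassifies. Anonymous (2027) prove this for one-hop graph neural networks on a connected poisoned graph, and remove the gap in a linear model with one preconditioned gradient step. We give a simpler, self-contained proof of all parts of their theorem. The nonlinear bound follows from one averaging identity: where a label is observed only through a partner input, its prediction can be replaced by the average prediction on such inputs without changing the expected risk. The linear remedy and the two-unit realization follow from one inequality for stochastic matrices. The resulting bound is slightly stronger than the original, and the argument extends to the ordinary per-vertex loss.

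## 1 INTRODUCTION

A network with separate self and neighbor weights can fit two inputs without learning that they share a label. The main theorem of Anonymous (2027), their Theorem 6.1, turns this into a risk bound for GD and Adam at every width and horizon. We call that paper *the source*.

Its nonlinear proof has two separate arguments. For one kind of unobserved input, it shows that certain weight rows never move and remain independent of the trained parameters. For the other kind, it permutes labels and rows and conditions on the number of positive labels. It then estimates the expected minority count of a binomial variable and averages over the sample.

We count signed agreement between labels and predictions instead. Agreement is bilinear, so averaging over permutations of the labels gives the same value as averaging over permutations of the predictions. One symmetry therefore handles both kinds of input, and a second moment finishes the proof. The contributions are the following.

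- **One argument for the nonlinear bound.** An exact identity (Lemma A.1) replaces the independence argument, the conditioning on label counts and the minority-count estimate.
- **One inequality for the constructive claims.** Inequality (7) gives the linear remedy and the two-unit realization without a Gram matrix or a matrix inverse.
- **A slightly stronger conclusion.** The correction term decreases (Theorem 5.1), and a version of the bound holds without equal role weights (Corollary 5.2).

No lemma of the source, or of any other paper, is assumed.

## 2 RELATED WORK

**The original theorem.** The construction, the statement and the only earlier proof we know are due to Anonymous (2027, Section 6.1 and Appendix C). We keep two of their ideas: the joint permutation of labels and initial rows, which they apply to receivers, and the use of diagonal dominance in the linear model. Their arguments for the information reference and for disjoint branches are already a few lines long. We reprove those parts for completeness and claim no simplification of them.

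**Symmetry of training.** Lower bounds from the invariance of a learning algorithm appear in Ng (2004), Li et al. (2021) and Abbe & Boix-Adserà (2022). Li et al. record that Adam with iid initialization is permutation equivariant. Brugiapaglia et al. (2020) and Boix-Adserà et al. (2024, Appendix I) use such symmetries to show that unseen one-hot symbols are treated alike. Our treatment of unobserved sources is an instance of that idea.

**Permutation statistics.** The mean of $\sum_{i\le n}y_is_{\pi(i)}$ over permutations $\pi$ is $n^{-1}(\sum_i y_i)(\sum_i s_i)$. This is classical in permutation testing (Wald & Wolfowitz, 1944; Hoeffding, 1951). Our observation is that it covers both halves of the source's lower bound at once.

## 3 CONNECTED STRUCTURAL-COVERAGE MODEL

**Graph and features.** Fix integers $1\le r<K$, $a\ge4r$ and $b\ge2$. Let $A$ be the adjacency matrix of a connected, simple, loop-free digraph on $[K]$ with all in- and out-degrees $r$. Block $i$ has label $y_i\in\{\pm1\}$ and two *roles*: a set $P_i$ of $a$ sources with feature $e_i$, and a set $R_i$ of $b$ receivers with feature zero. The layout is known to the learner.

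The released graph joins each vertex of $R_i$ to all of $P_i$, and to one designated vertex of $P_j$ whenever $A_{ij}=1$. The clean graph lacks one designated edge of block $i$ when $y_i=-1$, and the attack restores it. Thus the release does not depend on $y$.

With feature matrix $X$ and mean-neighbor operator $M$,

$$
(X_v,(MX)_v)=\begin{cases}(e_i,0),&v\in P_i,\\(0,B_i),&v\in R_i,\end{cases}
\qquad B=\frac{aI+A}{a+r},
$$

where $B_i$ is row $i$. The matrix $B$ is doubly stochastic, with diagonal entries at least $4/5$.

**Sampling and risk.** Let $N=K(a+b)$, $0\le m<N$ and $u=N-m$. Labels are revealed on a uniform $m$-subset $S$. A set is *hit* if it meets $S$ and *missed* otherwise. A set of size $q$ is missed with probability $p(q)=\binom{N-q}{m}/\binom Nm$.

Let $\mathcal R$ be the fraction of the $u$ unsampled vertices that are misclassified. Unless $y$ is explicitly fixed, expectations are over independent fair labels, the sample and the learner's randomness.

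**Learners.** A score $f_v$ predicts $+1$ exactly when it is positive. Each score below is constant on roles. With $\ell(z)=\log(1+e^{-z})$, the sum of within-role mean losses is therefore

$$
\mathcal L=\sum_{\text{hit roles }C}\ell(y_Cf_C).
$$

Initial parameters and auxiliary randomness are independent of $(y,S)$. Gradients are computed term by term, with a fixed convention at kinks.

- *Shared head.* Here $f_v=F_\phi(X_vW_s+(MX)_vW_n)$ for any nodewise network $F_\phi$ of finite width, biases included. The initial rows of $W_s$ are iid, and $W_s$ is independent of $\psi=(W_n,\phi)$. All parameters take a fixed number $T$ of full-batch GD or Adam steps (Kingma & Ba, 2015), with zero initial moments and fixed common hyperparameters. The objective is $\mathcal L$, optionally divided by the number of hit roles.
- *Disjoint branches.* Here $f_v=g_\alpha(X_v)+h_\beta((MX)_v)$, with disjoint parameters and $g_\alpha(0)=h_\beta(0)=0$ for all $\alpha,\beta$. Any pointwise loss and separate regularizers are allowed. Each branch is updated from its own state, its own gradient history and auxiliary randomness. Loss weights, minibatches and schedules may depend on $S$ and the release, but not on $y$. The two initializations may be correlated.
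- *Linear model.* Here $f=X\xi+MX\zeta$. From $\xi=\zeta=0$, take the single step $-2H_\kappa\nabla\mathcal L$, where $H_\kappa=\begin{pmatrix}I&\kappa I\\\kappa I&I\end{pmatrix}$. Ordinary GD is the case $\kappa=0$.

## 4 EXACT MINIMAX RISK

**Proposition 4.1 (Coverage).** *Suppose a release does not depend on $y$ and identifies disjoint blocks $C_i$ with labels $y_i$, any other vertices having known labels. Put*

$$
\mathcal R_0=\frac1{2u}\sum_i|C_i|\,p(|C_i|).
$$

*Missed blocks contribute exactly $\mathcal R_0$ to $\mathbb E\mathcal R$ for every learner. A learner that tosses a fair coin for each missed block and is correct elsewhere has risk $\mathcal R_0$ for every fixed $y$. The randomized minimax risk is $\mathcal R_0$.*

*Proof.* Given $S$, the label of a missed block is independent of all that the learner sees. Each of its vertices is unsampled and is misclassified with probability $1/2$. A fair coin has the same error probability for fixed $y$. Copying observed and known labels is correct outside the missed blocks, so $\mathcal R_0$ is attained. It cannot be improved, because worst-case risk is at least prior-average risk. □

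This also gives the source's sparse-tree law (its Theorem 4.1). That family is a union of recognizable layouts with $K$ blocks of size $Q$. The same copying rule is optimal on each layout, so the minimax risk is the maximum of $KQp(Q)/(2u)$ over the admissible pairs $(K,Q)$.

## 5 WHEN OBSERVED LABELS FAIL TO TRANSFER

Call a role *stranded* if it is missed while the other role of its block is hit. The expected numbers of stranded source and receiver roles are

$$
\mu_P=K[p(a)-p(a+b)],\qquad \mu_R=K[p(b)-p(a+b)].
$$

Define

$$
\mathcal R_{\rm info}=\frac{K(a+b)p(a+b)}{2u},\qquad
\mathcal R_{\rm role}=\frac{K[ap(a)+bp(b)]}{2u}
=\mathcal R_{\rm info}+\frac{a\mu_P+b\mu_R}{2u}. \tag{1}
$$

**Theorem 5.1 (Training gap and linear remedy; after Anonymous, 2027).**

***(i) Information reference.*** *The randomized minimax risk of the connected family is $\mathcal R_{\rm info}$.*

***(ii) Nonlinear training.*** *At every finite width and fixed horizon, the shared-head learner satisfies*

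$$
\boxed{\mathbb E\mathcal R\ge\mathcal R_{\rm role}-\frac{a\sqrt{\mu_P}+b\sqrt{\mu_R}}{2u}.} \tag{2}
$$

*One hidden layer of two ReLU units realizes every $y$. Disjoint branches satisfy $\mathbb E\mathcal R\ge\mathcal R_{\rm role}$, with equality if every run fits its observations.*

***(iii) Linear intervention.*** *For $\kappa=0$, the linear learner fits all observations and $\mathbb E\mathcal R=\mathcal R_{\rm role}$. For $\kappa=2/3$, it is correct on all hit blocks and $\mathbb E\mathcal R=\mathcal R_{\rm info}$. With fair guesses on missed blocks, the latter learner has the minimax risk for every fixed $y$. Rescaling the two nonzero updates to equal norm changes no prediction.*

The source states (2) with $Kp(a)$ in place of $\mu_P$. Since $\mu_P\le Kp(a)$, its bound follows.

*Proof sketch.* Let $J$ index the stranded roles of one type, and let $s_i$ be their predicted signs. Permute the sources indexed by $J$, each carrying its weight row and its label if observed. This preserves the law of the run and permutes exactly one of the vectors $(y_i)_{i\in J}$ and $(s_i)_{i\in J}$. Averaging over permutations, with $\bar s$ the mean of the $s_i$, gives

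$$
\mathbb E\sum_{i\in J}y_is_i
=\mathbb E\Big[\bar s\sum_{i\in J}y_i\Big]
\le\sqrt{\mathbb E|J|}.
$$

This is the correction in (2). Appendix A has the complete proof, and Table 1 lists the steps it replaces.

Table 1: The original proof and the present one.

| Step | Source, Appendix C | Here |
|---|---|---|
| Unobserved sources | Frozen rows and their independence from the trained state | Lemma A.1 |
| Stranded receivers | Permutation, conditioning on counts, Bayes minority error | The same lemma |
| Square-root term | Binomial minority formula, Cauchy–Schwarz, Jensen | One second moment |
| Two-unit realization | Inversion of $B$ | Inequality (7) |
| Linear remedy | Entries of $BB^\top$ and a table of four score bounds | The same inequality |

**Corollary 5.2 (Per-vertex loss).** *Let $m\ge1$, and train the shared head on $m^{-1}\sum_{v\in S}\ell(y_vf_v)$, with or without a uniform $L_2$ penalty. Then (2) holds with $\sqrt{a\mu_R}$ in place of $\sqrt{\mu_R}$.*

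For fixed $a,b$ and $m/N\to\rho\in(0,1)$, this correction is still $O(K^{-1/2})$. The limiting lower bound on the gap is therefore the same as with equal role weights.

## 6 DISCUSSION AND LIMITATIONS

The averaging identity describes what parameter sharing can achieve on stranded roles. The average prediction can correlate with the sum of the labels, and this accounts for the entire gain over guessing. The preconditioner escapes the bound because it links each self coordinate to a particular neighbor coordinate.

The proof simplifies the source's symmetry method and keeps its main restrictions. It needs a single graph aggregation and an initialization whose law is invariant under permuting self rows. It gives no guarantee for the nonlinear coupled-Adam intervention, for which the source's evidence is empirical.

## A COMPLETE PROOFS

Part (i) of Theorem 5.1 is Proposition 4.1 with $C_i=P_i\cup R_i$. For the other parts, record the observed labels as

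$$
U_i=y_i\mathbf 1\{P_i\text{ hit}\},\qquad V_i=y_i\mathbf 1\{R_i\text{ hit}\}.
$$

### A.1 Risk and agreement

Let $J_P$ and $J_R$ index the blocks with a stranded source role and a stranded receiver role. They depend only on $S$, and their expected sizes are $\mu_P$ and $\mu_R$. For either set $J$, let $s_i$ be the sign predicted on the stranded role of block $i\in J$, and put $\Gamma(J)=\sum_{i\in J}y_is_i$.

Exactly $(|J|-\Gamma(J))/2$ of these roles are misclassified. Every test vertex lies in a missed block, a stranded role or a hit role. Proposition 4.1 and (1) therefore give

$$
\mathbb E\mathcal R=\mathcal R_{\rm role}+\mathbb E\mathcal R_{\rm hit}
-\frac{a\,\mathbb E\Gamma(J_P)+b\,\mathbb E\Gamma(J_R)}{2u}. \tag{3}
$$

Here $\mathcal R_{\rm hit}\ge0$ is the contribution of hit roles. It vanishes when all observations are fitted, because scores are constant on roles.

### A.2 Shared head

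**Lemma A.1 (Averaging identity).** *For $J\in\{J_P,J_R\}$, let $\bar s$ be the mean of $(s_i)_{i\in J}$, or zero if $J$ is empty. Then*

$$
\mathbb E\Gamma(J)=\mathbb E\Big[\bar s\sum_{i\in J}y_i\Big].
$$

*Proof.* Fix $S$, and write $w_i$ for the rows of $W=W_s$. Up to a factor determined by $S$, the objective is

$$
\sum_i|U_i|\,\ell\big(U_iF_\phi(w_i)\big)+\sum_i|V_i|\,\ell\big(V_iF_\phi(B_iW_n)\big). \tag{4}
$$

Let $\pi$ permute $J$ and fix all other indices. It acts on entries and rows by $(\pi x)_i=x_{\pi(i)}$. Replacing $(U,W)$ by $(\pi U,\pi W)$ only reorders the first sum. This permutes the rows of the $W$-gradient and preserves the $\psi$-gradient. GD and Adam apply the same scalar recursion to every coordinate, starting from zero moments. By induction on the step, the change of input

$$
(U,V,W^{(0)},\psi^{(0)})\longmapsto(\pi U,V,\pi W^{(0)},\psi^{(0)}) \tag{5}
$$

changes the trained parameters to $(\pi W^{(T)},\psi^{(T)})$. So it permutes the source predictions and preserves the receiver predictions.

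If $J=J_P$, then $U=0$ on $J$, so $(\pi U,V)$ are still the observations of $y$. The pair $(y,s)$ becomes $(y,\pi s)$. If $J=J_R$, then $U=y$ and $V=0$ on $J$, so $(\pi U,V)$ are the observations of $\pi y$. The pair becomes $(\pi y,s)$.

The labels are iid, the initial rows are iid, and $y,W^{(0)},\psi^{(0)}$ are independent. Hence in both cases the new run has the same law as the old one. Its agreement, $\sum_{i\in J}y_is_{\pi(i)}$ or $\sum_{i\in J}y_{\pi(i)}s_i$, thus has the same expectation as $\Gamma(J)$. Averaged over all $\pi$, either sum equals $\bar s\sum_{i\in J}y_i$. Now average over $S$. □

Since $|\bar s|\le1$ and $J$ is independent of the fair signs $y$, Cauchy–Schwarz gives

$$
\mathbb E\Gamma(J)\le\Big[\mathbb E\Big(\sum_{i\in J}y_i\Big)^2\Big]^{1/2}=\sqrt{\mathbb E|J|}. \tag{6}
$$

Substitution in (3) proves (2).

### A.3 Disjoint branches

Because $g_\alpha(0)=h_\beta(0)=0$, source scores involve only $\alpha$ and receiver scores only $\beta$. Fix $S$ and the learner's randomness. By induction on the updates, $\alpha$ is a function of $U$ and $\beta$ is a function of $V$.

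A stranded source's label does not occur in $U$, and a stranded receiver's label does not occur in $V$. Each $s_i$ is therefore independent of $y_i$, and both agreements have mean zero. Equation (3) becomes $\mathbb E\mathcal R=\mathcal R_{\rm role}+\mathbb E\mathcal R_{\rm hit}$, which gives the bound and its equality case.

### A.4 Realization and the linear step

Each $D\in\{B,B^\top\}$ has the form $\frac45I+\frac15D'$ with $D'$ row-stochastic. Hence for every $x\in\mathbb R^K$,

$$
y_i(Dx)_i\ge\frac{4y_ix_i-\|x\|_\infty}{5}. \tag{7}
$$

**Two units.** Give both $W_s$ and $W_n$ the columns $y$ and $-y$, and take $F(z)=\mathrm{ReLU}(z_1)-\mathrm{ReLU}(z_2)$. The scores are $y_i$ on $P_i$ and $(By)_i$ on $R_i$. By (7), $y_i(By)_i\ge3/5$, so all predictions are correct. This completes part (ii).

**The step.** The linear scores are $\xi_i$ on $P_i$ and $(B\zeta)_i$ on $R_i$. Put $t=B^\top V$. Since $\ell'(0)=-1/2$, the initial gradient is $-\frac12(U,t)$, and the step gives

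$$
\xi=U+\kappa t,\qquad \zeta=t+\kappa U.
$$

We have $\|t\|_\infty\le1$. By (7), $y_it_i\ge-1/5$ always, and $y_it_i\ge3/5$ when $R_i$ is hit. Also by (7), $R_i$ is classified correctly whenever $4y_i\zeta_i>\|\zeta\|_\infty$.

**Ordinary GD.** Let $\kappa=0$. A hit source role has $y_i\xi_i=1$. A hit receiver role has $4y_i\zeta_i\ge12/5>\|\zeta\|_\infty$. All observations are therefore fitted. This learner has disjoint branches, so Section A.3 gives $\mathbb E\mathcal R=\mathcal R_{\rm role}$.

**Preconditioned GD.** Let $\kappa=2/3$, and suppose block $i$ is hit. According as $P_i$ or $R_i$ is hit,

$$
y_i\xi_i\ge\min\Big\{1-\frac2{15},\ \frac25\Big\}>0,\qquad
4y_i\zeta_i\ge4\min\Big\{\frac23-\frac15,\ \frac35\Big\}=\frac{28}{15}>\frac53\ge\|\zeta\|_\infty.
$$

Both roles are classified correctly. Proposition 4.1 gives the prior-average risk $\mathcal R_{\rm info}$ and, with fair guesses on missed blocks, the same risk for every fixed $y$.

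Finally, $H_{2/3}$ has eigenvalues $1/3$ and $5/3$, so it is positive definite and the two updates vanish together. Since the parameters start at zero, a positive rescaling of an update rescales all scores and preserves their signs. This completes the proof of Theorem 5.1. □

### A.5 Proof of Corollary 5.2

Each term of (4) now has weight proportional to the number of sampled vertices in its role. The penalty is invariant under row permutations. For $J_P$, the permuted sources have weight zero, so Lemma A.1 and (6) hold as before.

Split $J_R$ into the classes $J_h=\{i\in J_R:|S\cap P_i|=h\}$ for $1\le h\le a$. A permutation within one class still only reorders the first sum of (4), so Lemma A.1 and (6) apply to each class. Thus

$$
\mathbb E\Gamma(J_R)\le\sum_{h=1}^a\sqrt{\mathbb E|J_h|}\le\sqrt{a\mu_R}.
$$

Substitution in (3) finishes the proof. □
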